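\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,semicolon]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\x}{{\bf x}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\V}[1]{\Var(\hat I_{\texttt{#1}})}
\newcommand{\pf}{\noindent\emph{\textbf{Proof:}} }

\title{Completing the Variance Ranking of\\ Multiple Importance Sampling Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiple importance sampling (MIS) estimates an integral with samples from $N$ proposal densities. Elvira, Martino, Luengo and Bugallo identified six sampling and weighting schemes and ranked four of them by variance for every $N$. Mukerjee and Elvira later placed a fifth. The position of the sixth, \texttt{R2}, has remained open, and both works conjectured that it never beats the deterministic mixture scheme \texttt{N3}. In this paper, we disprove the conjecture for every $N\ge6$ and determine how far it can fail: the infimum of the ratio of the variance of \texttt{R2} to that of \texttt{N3}, over all targets, test functions and proposals, converges to $1-1/e$ as $N\to\infty$. We also prove that \texttt{R2} is never worse than its counterpart without replacement, \texttt{N2}. For $N\ge6$, these results decide every pairwise variance comparison among the six schemes.
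\end{abstract}

\section{Introduction}

Importance sampling approximates an integral by weighting draws from a proposal probability density function (pdf). One proposal seldom fits the whole integrand, so multiple importance sampling (MIS) combines several. The usual method takes one sample from each proposal and weights it against the mixture of all of them. It is known as the balance heuristic or deterministic mixture \citep{VG,OZ}.

\citet{EMLB} placed this method, which they call \texttt{N3}, in a family of six unbiased schemes. Their Theorem 6.1 ranks four of the schemes by variance for any number $N$ of proposals. Their Theorem 6.2 treats the other two, \texttt{N2} and \texttt{R2}, for $N=2$, and they conjectured that it extends to all $N$. The closest subsequent work is that of \citet{ME}, who corrected the variance formula of \texttt{N2}, ranked \texttt{N2} against the first four schemes for every $N$, and proved that \texttt{R2} improves on \texttt{R1}. They left open whether \texttt{N3} always improves on \texttt{R2}, and reported computations suggesting that it does.

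The scheme \texttt{R2} applies the balance heuristic to proposals selected at random with replacement. The same construction is used in rendering, under the name stochastic MIS \citep{West}. \citet{MAE} bounded the difference between its variance and that of ordinary mixture sampling, for proposals bounded away from zero and infinity.

In this paper, we locate \texttt{R2} from both sides, assuming only that the variances are finite. From above, we show that its variance is at most that of \texttt{N2}, which sharpens the bound of \citet{ME}. From below, we show that the conjectured inequality is false for every $N\ge6$, that it holds up to a universal factor, and that the best factor tends to $1-1/e$.

Section \ref{sec_problem} recalls the schemes and the known results. Section \ref{sec_variance} states the two theorems and presents the counterexample, and Section \ref{sec_conclusions} lists what remains open. The proofs are in Appendices \ref{app_1} and \ref{app_2}.

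\section{Problem Statement and Background}
\label{sec_problem}

Let $\pi$ be a target with normalizing constant $Z$, let $g$ be a real test function, and put $u=\pi g/Z$. We estimate $I=\int u(\x)\,d\x$ with $N\ge2$ proposal pdfs $q_1,\dots,q_N$. A problem is \emph{admissible} if, for each $i$, $q_i>0$ wherever $u\ne0$ and $\int u^2/q_i<\infty$. We write $n=N-1$ throughout.

\subsection{The six MIS schemes}

Each scheme selects indexes $j_1,\dots,j_N$, draws $\x_k\sim q_{j_k}$ independently given the indexes, and returns
\[
\hat I=\frac1N\sum_{k=1}^N\frac{u(\x_k)}{\varphi_k(\x_k)} .
\]
The indexes are independent and uniform on $\{1,\dots,N\}$ in the \texttt{R} schemes, and form a uniform random permutation in the \texttt{N} schemes. Let $\psi_{\mathcal S}=|\mathcal S|^{-1}\sum_{i\in\mathcal S}q_i$, $\psi=\psi_{\{1,\dots,N\}}$, and $\bar q=N^{-1}\sum_kq_{j_k}$. The denominators are as follows.
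\begin{center}
\begin{tabular}{|c||c|c|c|c|}
\hline
Scheme & \texttt{R1}, \texttt{N1} & \texttt{R2} & \texttt{N2} & \texttt{R3}, \texttt{N3}\\ \hline
$\varphi_k$ & $q_{j_k}$ & $\bar q$ & $\psi_{\{j_k,\dots,j_N\}}$ & $\psi$\\ \hline
\end{tabular}
\end{center}
All six estimators are unbiased. The estimator \texttt{R2} is unbiased even given the indexes, so its variance is the mean of its conditional variance.

\subsection{Known variance results}

Together, \citet{EMLB} and \citet{ME} prove that
\begin{equation}\label{eq_known}
\V{R1}=\V{N1}\ge\V{N2}\ge\V{R3}\ge\V{N3}
\end{equation}
and that $\V{R1}\ge\V{R2}$. We will use the formula of \citet[Theorem 1]{ME},
\begin{equation}\label{eq_N2}
\V{N2}=\frac1{N^2}\sum_{k=1}^N\binom Nk^{-1}\sum_{|\mathcal S|=k}\int\frac{u^2}{\psi_{\mathcal S}}-\frac{I^2}N .
\end{equation}
Also, $\V{R3}=N^{-1}(\int u^2/\psi-I^2)$. Hence the last inequality of \eqref{eq_known}, applied to the selected proposals, gives
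\begin{equation}\label{eq_R2}
\V{R2}\le\frac1N\,\E\int\frac{u^2}{\bar q}-\frac{I^2}N .
\end{equation}

\section{Variance Analysis of the Schemes}
\label{sec_variance}

Let $c_N$ be the largest constant such that
\[
\V{R2}\ge c_N\,\V{N3}
\]
for all admissible problems with $N$ proposals. Identical proposals show that $c_N\le1$, and \citet{EMLB} proved that $c_2=1$. The conjecture is that $c_N=1$ for all $N$.

\begin{theorem}\label{thm_1}
For every $N\ge2$ and every admissible problem,
\[
\V{R1}=\V{N1}\ge\V{N2}\ge\V{R2}.
\]
\end{theorem}
\pf See Appendix \ref{app_1}. \qed

\begin{theorem}\label{thm_2}
We have $c_N\ge1/(15e)$ for every $N\ge2$, and $c_N<1$ for every $N\ge6$. Moreover,
\[
\lim_{N\to\infty}c_N=1-\frac1e .
\]
\end{theorem}
\pf See Appendix \ref{app_2}. \qed

\medskip
The new part of Theorem \ref{thm_1} is its last inequality. Theorem \ref{thm_2} shows that resampling the proposals, with no knowledge of the integrand, can remove a fraction of the variance of \texttt{N3} that approaches $1/e$, and asymptotically no more. The lower bound is uniform: the target, the test function, the proposals and the dimension may all change with $N$, and $g$ may change sign.

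Thus \texttt{N3} is not always the best of the six schemes, but it remains a safe choice. Its variance is at most $e/(e-1)+o(1)\approx1.58$ times the smallest of the six. No such guarantee holds for \texttt{R2} (see Remark \ref{rem_complete}).

\subsection{Running example: \texttt{R2} can beat \texttt{N3}}
\label{sec_example}

Consider pdfs that are constant on $[0,1]$ and on $(1,2]$, and identify each with its two values. For $0<\epsilon,\epsilon'<1/2$, take
\[
q_1=(1-\epsilon',\epsilon'),\qquad q_2=\dots=q_N=\pi=(\epsilon,1-\epsilon),\qquad g=1 .
\]
If $q_1$ is selected $m$ times, the selected pdfs sum to $(K_m,N-K_m)$, where $K_m=m(1-\epsilon')+(N-m)\epsilon$. The ratio of $u$ to this sum takes two values, which differ by $m(1-\epsilon-\epsilon')/(K_m(N-K_m))$. The conditional variance is therefore
\begin{equation}\label{eq_F}
F(m)=(1-\epsilon-\epsilon')^2\,
\frac{m^2\,[\,m\epsilon'(1-\epsilon')+(N-m)\epsilon(1-\epsilon)\,]}{K_m^2(N-K_m)^2}.
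\end{equation}
We have $F(0)=0$, $\V{N3}=F(1)$, and $\V{R2}=\E F(m)$ with $m\sim\mathrm{Bin}(N,1/N)$. For $N=6$, $\epsilon=0.04$ and $\epsilon'=0.01$, Eq.~\eqref{eq_F} gives the following values.
\begin{center}
\begin{tabular}{|c||c|c|c|c|c|c|}
\hline
$m$ & 1&2&3&4&5&6\\ \hline
$6^6\times$ probability & 18750&9375&2500&375&30&1\\ \hline
$K_m$ &1.19&2.14&3.09&4.04&4.99&5.94\\ \hline
upper bound on $F(m)/F(1)$ &1&1.65&2.62&4.83&14.1&2732\\ \hline
\end{tabular}
\end{center}
Summing, $\V{R2}/\V{N3}\le45735/46656<1$, so $c_6<1$.

The example also explains the constant $1-1/e$. For large $N$ and suitably small $\epsilon=\epsilon'$, several copies of the poor proposal $q_1$ do about as much harm as one. The scheme \texttt{N3} always uses $q_1$, whereas \texttt{R2} omits it with probability close to $1/e$.

\begin{remark}\label{rem_complete}
For $N\ge6$, the only pairwise inequalities valid for all admissible problems are those implied by \eqref{eq_known} and Theorem \ref{thm_1}. Indeed, by Theorem \ref{thm_2}, \texttt{R2} can be strictly better than all five other schemes. Now keep the proposals above and take $\pi=\psi$. With $g=1$,
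\[
0=\V{N3}=\V{R3}<\V{R2}\le\V{N2}<\V{N1},
\]
where the last step is the strict arithmetic--harmonic mean inequality in \eqref{eq_N2}. With $g=\mathbf 1_{[0,1]}$, the means $\int gq_i$ are not all equal, so $\V{N3}<\V{R3}$.
\end{remark}

\section{Conclusions}
\label{sec_conclusions}

We have shown that \texttt{R2} is never worse than \texttt{N2}, and that for $N\ge6$ it is comparable with neither \texttt{R3} nor \texttt{N3}. We have also found the exact limit of its largest possible advantage over \texttt{N3}. Two questions are not settled here. The first is whether $c_N=1$ for $N=3,4,5$. The second is whether $c_N\ge1-1/e$ for every finite $N$; our explicit bound for all $N$ is only $1/(15e)$. Our results concern the unbiased estimators and do not cover their self-normalized versions.

\appendix

\section{Proof of Theorem \ref{thm_1}}
\label{app_1}

For $y\in(0,\infty)^N$, let $M_k(y)$ be the average, over all subsets of $k$ entries, of the geometric mean of the subset. These are the mixed means of \citet{CMN}. Let $B_N(y)=(N^{-1}\sum_iw_i)^N$, where $w_i=y_i^{1/N}$. The next two propositions show that, for all $N\ge2$,
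\begin{equation}\label{eq_means}
N\,B_N(y)\le\sum_{k=1}^NM_k(y).
\end{equation}

\begin{proposition}\label{prop_base}
Inequality \eqref{eq_means} holds for $N=2,3,4$.
\end{proposition}

\pf For $N=2$ it is an identity. Popoviciu's inequality (see \citealp{BP}) states that, for convex $\Phi$ and $r\ge3$,
\[
\sum_{i=1}^r\Phi(x_i)+r(r-2)\Phi(\bar x)\ge(r-1)\sum_{i=1}^r\Phi(\bar x_{-i}),
\]
where $\bar x$ is the mean and $\bar x_{-i}$ is the mean without $x_i$. Taking $\Phi=\exp$ and averaging over subsets of size $r$ gives
\begin{equation}\label{eq_pop}
M_1+(r-2)M_r\ge(r-1)M_{r-1},\qquad3\le r\le N .
\end{equation}
Write $[2,1]$ for the average of $w_i^2w_j$ over distinct indexes, and similarly for other exponents. The bound $\cosh(x/m)-1\le(\cosh x-1)/m^2$, $m\ge1$, gives $[2,1]\le(M_1+8M_2)/9$ when $N=3$, and $[3,1]\le(M_1+3M_2)/4$ when $N=4$.

For $N=3$, we get $27B_3=3M_1+18[2,1]+6M_3\le5M_1+16M_2+6M_3$. Hence
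\[
9\textstyle\sum_kM_k-27B_3\ge3(M_1-2M_2+M_3)+(M_1-M_2)\ge0 .
\]
For $N=4$, we also need $[2,1,1]\le(M_1+5M_3)/6$. It suffices to check this for one triple, scaled so that $w_1w_2w_3=1$. With bars denoting means over the triple, the claim is $\overline{w^4}\ge6\bar w-5$. Applying \eqref{eq_pop} to $(w_1^2,w_2^2,w_3^2)$ gives $3\bar w^2\le2\overline{w^2}+1$, so
$\overline{w^4}\ge2\overline{w^2}-1\ge3\bar w^2-2\ge6\bar w-5$. Therefore
\[
256B_4=4M_1+48[3,1]+36M_2+144[2,1,1]+24M_4\le40M_1+72M_2+120M_3+24M_4,
\]
and $64\sum_kM_k-256B_4\ge4(M_1-2M_2+M_3)+20(M_1-3M_3+2M_4)\ge0$. \qed

\begin{proposition}\label{prop_step}
If $N\ge5$ and \eqref{eq_means} holds for $n=N-1$ numbers, then it holds for $N$ numbers.
\end{proposition}

\pf Scale so that $\sum_iw_i=N$, and hence $B_N(y)=1$. Put $\delta_i=1-w_i$, $\mu_i=1+\delta_i/n$, and $\phi(v)=v\log v-v+1\ge0$. Then $\mu_i$ is the mean of the $w_l$ with $l\ne i$. If $y_{-i}$ denotes $y$ without its $i$-th entry, the hypothesis gives
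\[
\sum_{k=1}^nM_k(y)=\frac1N\sum_i\sum_{k=1}^nM_k(y_{-i})\ge\frac1N\sum_inB_n(y_{-i}).
\]
By $v^{1+1/n}\ge v+(v\log v)/n$ and Bernoulli's inequality,
\[
nB_n(y_{-i})=n\mu_i^N\Big(\frac1n\sum_{l\ne i}(w_l/\mu_i)^{1+1/n}\Big)^n
\ge n\mu_i^N+\mu_i^n\Big(\sum_{l\ne i}\phi(w_l)-n\phi(\mu_i)\Big).
\]
Since $\sum_i\delta_i=0$, we have $\sum_{i\ne l}\mu_i^n\ge n-\delta_l$. Since $0<w_ie^{\delta_i}\le1$, we also have $M_N=\prod_iw_ie^{\delta_i}\ge1-\sum_i(1-w_ie^{\delta_i})$. Adding these bounds, it suffices to prove for each index (now dropped) that
\begin{equation}\label{eq_term}
T+\frac{n-\delta}N\phi(w)\ge1-we^\delta,\qquad
T=\frac nN\big[\mu^N-1-N(\mu-1)-\mu^n\phi(\mu)\big].
\end{equation}
We use the identity $\mu^N-1-N(\mu-1)=(\delta/n)^2\sum_{k=0}^{n-1}(n-k)\mu^k$.

Suppose that $\delta\le0$, so that $\mu\le1\le w$. From $\phi(v)\le(v-1)^2$ we obtain $T\ge\delta^2/N\ge\phi(w)/N$. The left side of \eqref{eq_term} is then at least $\phi(w)\ge w-1-\log w\ge1-we^{1-w}$.

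Suppose that $0<\delta<1$. Now $\phi(\mu)\le(\mu-1)^2/2$, $\mu^n\le e$, and $\mu^k\ge1+k\delta/n$. As $n\ge4$,
\begin{align*}
\frac T{\delta^2}&\ge\frac12+\frac{(n-1)\delta}{6n}-\frac e{2nN}\ge0.43+\frac\delta8,\\
\frac{n-\delta}N\,\frac{\phi(w)}{\delta^2}&\ge\frac{4-\delta}5\Big(\frac12+\frac\delta6+\frac{\delta^2}{12}+\frac{\delta^3}{20}\Big)\ge\frac25+\frac{\delta+\delta^2}{30}.
\end{align*}
On the other side, $(1-we^\delta)/\delta^2=\sum_{k\ge2}(k-1)\delta^{k-2}/k!\le(1+\delta)/2$. The margin is at least $0.33-41\delta/120+\delta^2/30$, which decreases on $[0,1]$ and is positive at $1$. \qed

\medskip
\noindent\emph{\textbf{Proof of Theorem \ref{thm_1}.}} Fix $\x$ with $u(\x)\ne0$, put $y_i=e^{-\sigma q_i(\x)}$ in \eqref{eq_means}, and integrate over $\sigma>0$. This gives
\[
N\,\E\frac1{\bar q(\x)}\le\sum_{k=1}^N\binom Nk^{-1}\sum_{|\mathcal S|=k}\frac1{\psi_{\mathcal S}(\x)} .
\]
Multiply by $u^2(\x)/N^2$, integrate, and apply \eqref{eq_known}--\eqref{eq_R2}. \qed

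\section{Proof of Theorem \ref{thm_2}}
\label{app_2}

\subsection{Upper bounds}

\begin{proposition}\label{prop_upper}
$c_N<1$ for $N\ge7$, and $\limsup_Nc_N\le1-1/e$.
\end{proposition}

\pf In Section \ref{sec_example}, take $\epsilon'=\epsilon$ with $\tau:=\epsilon/(1-\epsilon)=N^{-5/2}$. The square bracket in \eqref{eq_F} no longer depends on $m$, and $mK_1/K_m\le1+n\tau$. The ratio $(N-K_1)/(N-K_m)$ is at most $n/(N-m)$ for $1\le m\le n$, and at most $1/\tau$ for $m=N$. Thus
\[
c_N\le(1+n\tau)^2\Big[\Big(\frac nN\Big)^n\sum_{m=1}^nt_m+N^{5-N}\Big],\qquad
t_m=\frac1{m!}\Big(\frac n{N-m}\Big)^2\prod_{k=1}^{m-1}\frac{N-k}n .
\]
For $N\ge7$, we have $t_1=1$ and $t_2\le0.72$. For $m\ge3$, keeping the last two factors of the product gives $m!\,t_m\le(N-m+1)(N-m+2)/(N-m)^2\le6$. Hence $t_3\le5/16$, $t_4\le5/54$, and $\sum_{m\ge5}t_m\le0.06$, so
\[
c_N\le1.1\,(0.4\cdot2.19+1/49)<1 .
\]
By dominated convergence, the first bound on $c_N$ tends to $e^{-1}\sum_{m\ge1}1/m!=1-1/e$. \qed

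\subsection{A lower bound for every $N$}

Below, $C$ denotes an absolute constant and $C_\delta$ a constant depending only on $\delta$. Their values may change, and all $O(\cdot)$ terms have absolute constants. By Chebyshev's inequality we mean that a nondecreasing and a nonincreasing function of the same random variable have nonpositive covariance.

Let $Q=\sum_iq_i$. Where $u\ne0$, put $f=u/Q$ and $a_i=q_i/Q$. Elsewhere, put $f=0$ and $a_i=1/N$. Then $a=a(\x)$ is a positive probability vector and $q_if^2=Qa_if^2$. Let $J_1,\dots,J_n$ be independent uniform indexes. From now on $\E$, $\Var$ and $\Cov$ refer to these indexes, while $\Var_i$ is the variance over $\x\sim q_i$. Define
\[
A_i=a_i+\sum_{k=1}^na_{J_k},\qquad G_i=\E\frac1{A_i}.
\]
Exchangeability of $N$ independent uniform indexes gives $\sum_ia_iG_i=1$ and
\[
V_R:=\V{R2}=\sum_i\E\,\Var_i(f/A_i),\qquad V_D:=\V{N3}=\sum_i\Var_i(f).
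\]
Every function to which we apply $\Var_i$ is bounded in absolute value by $|f|/a_i$, which lies in $L^2(q_i)$.

Given $i$ and two points $\x,\x'$, write $s=f(\x)$ and $A=A_i(\x)$, and mark quantities at $\x'$ with a prime. Put $D^2=\E(s/A-s'/A')^2$. Since $\Var_i(h)=\frac12\iint(h-h')^2q_iq_i'$,
\begin{equation}\label{eq_pair}
V_R=\frac12\sum_i\iint D^2\,q_i(\x)q_i(\x')\,d\x\,d\x' .
\end{equation}

\begin{proposition}\label{prop_crude}
$V_D\le15e\,V_R$, and $\sum_{i,j}\Var_i(fa_j)\le CV_R$.
\end{proposition}

\pf Let $U=sA'-s'A=AA'(s/A-s'/A')$. The event $\Omega$ that no $J_k$ equals $i$ has probability at least $1/e$. Given $\Omega$, both $A$ and $A'$ are convex combinations of the constant $1$ and $\mathrm{Bin}(n,1/n)$ variables. They therefore have mean $1$ and fourth moment at most $15$. By Cauchy--Schwarz,
\[
(s-s')^2=(\E[U\mid\Omega])^2\le15e\,D^2 .
\]
With \eqref{eq_pair}, this proves the first claim.

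The unconditional fourth moments of $A$ and $A'$ are also bounded, so $\E|U|\le CD$. We have $U=v_i+\sum_kv_{J_k}$ with $v=sa'-s'a$. Let $v^\circ$ be $v$ with its mean entry $(s-s')/N$ subtracted, and let $U_0=U-\E U$. In the Euclidean norm, $\E U_0^2\ge|v^\circ|^2/2$ and $\E U_0^4\le4|v^\circ|^4$. H\"older's inequality $(\E U_0^2)^3\le(\E|U_0|)^2\,\E U_0^4$ gives $|v^\circ|\le CD$, and hence $|v|\le CD$. Finally, $sa-s'a'=(s-s')(a+a')-v$ has norm at most $CD$, and \eqref{eq_pair} gives the second claim. \qed

\subsection{The sharp lower bound}

Assume from now on that $N$ is large. Put $\beta=e-1$, $\Delta_{ij}=G_i-G_j$, and
\[
\chi=\sum_ia_i(G_i-1)^2=\sum_{a_i<a_j}a_ia_j\Delta_{ij}^2 .
\]
We have $\Var_i(f)\le(1+1/\beta)\Var_i(fG_i)+(1+\beta)\Var_i(f(G_i-1))$. Bounding the last variance by a second moment and summing over $i$,
\begin{equation}\label{eq_start}
\Big(1-\frac1e\Big)V_D\le\sum_i\Var_i(fG_i)+\beta\int Qf^2\chi .
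\end{equation}
The first term on the right is the part of $V_R$ that comes from the means of the $1/A_i$. We show that their fluctuations cover the second term, up to $o(1)V_R$. Propositions \ref{prop_mart} and \ref{prop_two} reduce this to an inequality about a single vector $a$. Propositions \ref{prop_star} and \ref{prop_light} prove that inequality.

For $\sigma>0$, put $z_l=e^{-\sigma a_l}$ and $\ell=N^{-1}\sum_lz_l$, so that $\E e^{-\sigma A_i}=z_i\ell^n$. Integrals in $\sigma$ are over $(0,\infty)$. For $1\le k\le n$, let $\E_k$ be expectation given $J_1,\dots,J_{k-1}$, and define
\[
\eta^k_{ij}=\E_k\Big[\frac1{A_i}\Big]-\E_k\Big[\frac1{A_i}\,\Big|\,J_k=j\Big],\qquad
\Delta^k_{ij}=\E_k\Big[\frac1{A_i}-\frac1{A_j}\Big]=\eta^k_{ij}-\eta^k_{ji}.
\]
Note that $\Delta^1_{ij}=\Delta_{ij}$ and $\E\eta^k_{ij}=\eta^1_{ij}$.

\begin{proposition}\label{prop_mart}
\[
\sum_i\Var_i(fG_i)+\frac1N\sum_{k=1}^n\sum_{i,j}\E\,\Var_i\big(|f|(\eta^k_{ij})_+\big)\le(1+CN^{-1/2})V_R .
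\]
\end{proposition}

\pf Fix $i,\x,\x'$. Orthogonality of martingale increments gives
\[
D^2-(sG_i-s'G_i')^2=\Var\Big(\frac sA-\frac{s'}{A'}\Big)=\frac1N\sum_{k,j}\E\big(s\eta^k_{ij}-s'\eta'^{\,k}_{ij}\big)^2 .
\]
By \eqref{eq_pair}, it suffices to show that the last sum grows by at most $CN^{-1/2}D^2$ when $s\eta$ and $s'\eta'$ are replaced by $|s|\eta_+$ and $|s'|\eta'_+$. If $ss'\ge0$, it does not grow. If $ss'<0$, the new sum is at most
\[
s^2\Var(1/A)+s'^2\Var(1/A')=\Var(s/A-s'/A')-2|ss'|\Cov(1/A,1/A'),
\]
while $D^2\ge2|ss'|\,\|1/A\|_2\|1/A'\|_2$. So it is enough to prove
\begin{equation}\label{eq_cov}
\Cov(1/A,1/A')\ge-CN^{-1/2}\|1/A\|_2\|1/A'\|_2 .
\end{equation}
Let $z'_l=e^{-\sigma'a'_l}$. Then $N^{-1}\sum_lz_lz'_l\ge\ell\ell'-(1-\ell)(1-\ell')$. By convexity of the $n$-th power,
\[
\Cov\Big(\frac1A,\frac1{A'}\Big)=\iint z_iz'_i\Big[\Big(\frac1N\sum_lz_lz'_l\Big)^n-(\ell\ell')^n\Big]d\sigma\,d\sigma'\ge-n\,\omega\omega',
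\]
where $\omega=\int z_i(1-\ell)\ell^{n-1}d\sigma$. Put $\tau=N^{-3/4}$. The set $\{1-\ell\le\tau\}$ contributes at most $\tau G_i/(1-\tau)$ to $\omega$. The remainder is at most $\int H\,d\sigma$, with $H=z_i\ell^{n-1}\mathbf 1\{1-\ell>\tau\}$, and
\[
\Big(\int H\Big)^2\le2\sup H\int\sigma H\le2(1-\tau)^{n-1}\E(A-a_{J_n})^{-2}\le8N(1-\tau)^{n-1}\E A^{-2}.
\]
The last step uses $A\le2(A-a_{J_n})$ on the event $J_n=i$. Hence $\omega\le CN^{-3/4}\|1/A\|_2$. The same bound holds for $\omega'$, and \eqref{eq_cov} follows. \qed

\medskip
We next pair the terms $(i,j)$ and $(j,i)$. Since $(q_i+2q_j)/3$ is a pdf, Cauchy--Schwarz gives $(\int q_ih)^2\le\int3q_i^2h^2/(q_i+2q_j)$. Using this and its counterpart with $i,j$ exchanged, for functions $p,r$ of $\x$,
\begin{equation}\label{eq_hardy}
\begin{gathered}
\Var_i(fp)+\Var_j(fr)\ge\int Qf^2\,\Psi_{ij}(p,r),\\
\Psi_{ij}(p,r)=2(a_j-a_i)\Big[\frac{a_ip^2}{a_i+2a_j}-\frac{a_jr^2}{2a_i+a_j}\Big].
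\end{gathered}
\end{equation}
The same holds with $|f|$ in place of $f$. Define
\[
\Gamma^k_{ij}=\Psi_{ij}\big((\eta^k_{ij})_+,(\eta^k_{ji})_+\big),\qquad
\Gamma_{ij}=\frac1N\sum_{k=1}^n\E\Gamma^k_{ij},\qquad
\Gamma^0_{ij}=\Psi_{ij}(a_j,a_i).
\]
These quantities are symmetric in $i,j$ and vanish when $a_i=a_j$. Let $\Gamma$ and $\Gamma^0$ be the sums of $\Gamma_{ij}$ and $\Gamma^0_{ij}$ over unordered pairs. Propositions \ref{prop_crude} and \ref{prop_mart}, with \eqref{eq_hardy}, give
\begin{equation}\label{eq_budget}
\sum_i\Var_i(fG_i)+\int Qf^2\,\Gamma\le(1+CN^{-1/2})V_R,\qquad\int Qf^2\,\Gamma^0\le CV_R .
\end{equation}

Now fix the vector $a$. Let
\[
\kappa(b,\alpha)=\alpha+b+\frac{\alpha b}{2(\alpha+b)},\qquad\kappa_{ij}=\kappa(a_i,a_j).
\]
The function $\kappa$ is concave in $b$ and at most $\frac98(\alpha+b)$. For $a_i<a_j$ and $t=a_i/a_j$, comparing coefficients shows that
\begin{equation}\label{eq_identity}
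\Psi_{ij}(p,r)=\frac{a_ia_j}{\kappa_{ij}}\Big[(p-r)^2+\frac{2(tp-r)(r-t^2p)}{t(1+t)}\Big].
\end{equation}
In particular, $\Gamma^0_{ij}=a_ia_j(a_j-a_i)^2/\kappa_{ij}$.

\begin{proposition}\label{prop_two}
For $a_i<a_j$, $t=a_i/a_j$ and $1\le k\le n$,
\[
\frac{\kappa_{ij}}{a_ia_j}\Gamma^k_{ij}\ge(1-t)^2(\eta^k_{ij})_+^2
\qquad\text{and}\qquad
\frac{\kappa_{ij}}{a_ia_j}\Gamma^k_{ij}\ge\Big(1-\frac5{a_j\sqrt N}\Big)(\Delta^k_{ij})^2 .
\]
\end{proposition}

\pf Write $\zeta=a_{J_k}$, $S=\sum_{m\ne k}a_{J_m}$, and $\Delta=\Delta^k_{ij}=(a_j-a_i)\E_k[1/(A_iA_j)]$. Then
\begin{equation}\label{eq_eta}
\eta^k_{ji}=\E_k\frac{a_i-\zeta}{A_j(S+a_i+a_j)}
=\E_k\Big[\frac1{A_iA_j}\cdot\frac{a_i(S+a_i)-\zeta(S+\zeta)}{S+a_i+a_j}\Big].
\end{equation}
The last fraction lies between $a_i^2/(a_i+a_j)-\zeta/a_j$ and $a_i$. Chebyshev's inequality in $\zeta$ gives $\E_k[\zeta/(A_iA_j)]\le N^{-1}\E_k[1/(A_iA_j)]$. With $\varepsilon=1/(Na_j^2)$, it follows that
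\begin{equation}\label{eq_range}
\Big(\frac{t^2}{1+t}-\varepsilon\Big)\Delta\le(1-t)\eta^k_{ji}\le t\Delta .
\end{equation}
Let $p=(\eta^k_{ij})_+$ and $r=(\eta^k_{ji})_+$. The upper bound in \eqref{eq_range} gives $r\le tp$. Hence $\Psi_{ij}(p,r)\ge\Psi_{ij}(p,tp)$, which is the first claim by \eqref{eq_identity}.

For the second claim we may assume $\varepsilon\le1$. If $\eta^k_{ji}\ge0$, then $p-r=\Delta$, $0\le tp-r\le t\Delta$, and $r-t^2p\ge-(1+t)\varepsilon\Delta$. The bracket in \eqref{eq_identity} is thus at least $(1-2\varepsilon)\Delta^2$. If $\eta^k_{ji}<0$, then \eqref{eq_range} gives $t\le\sqrt{2\varepsilon}$ and $(1-t)p\ge(1-t-\varepsilon)\Delta$. The first claim yields the lower bound $(1-2t-2\varepsilon)\Delta^2$. Both bounds are at least $(1-5\sqrt\varepsilon)\Delta^2$. \qed

\medskip
The next proposition produces the sharp constant.

\begin{proposition}\label{prop_star}
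For every $j$,
\[
\sum_{i:\,a_i<a_j}\frac{a_i}{\kappa_{ij}}\,\frac1N\sum_{k=1}^n\E(\Delta^k_{ij})^2
\ge(\beta-CN^{-1/2})\sum_{i:\,a_i<a_j}a_i\Delta_{ij}^2 .
\]
\end{proposition}

\pf Put $\alpha=a_j$, and assume that the sums are not empty.

\emph{Step 1: reduction to an average.} For $a_i<\alpha$, let $\nu_i$ be the probability law of $\sigma$ with density $(z_i-z_j)\ell^n/\Delta_{ij}$. Let $Y_i\in\mathbb R^N$ have entries $1-\E_{\nu_i}[z_l/\ell]$, which sum to zero. We have $\Delta^k_{ij}=\int(z_i-z_j)\,\ell^{\,n-k+1}\prod_{m<k}z_{J_m}\,d\sigma$. Squaring and using Jensen's inequality,
\[
\frac{\E(\Delta^k_{ij})^2}{\Delta_{ij}^2}
=\E_{\nu_i\otimes\nu_i}\Big(\frac1N\sum_l\frac{z_l(\sigma)z_l(\sigma')}{\ell(\sigma)\ell(\sigma')}\Big)^{k-1}
\ge\Big(1+\frac{|Y_i|^2}N\Big)^{k-1}.
\]
Let $\rho_N(v)=N^{-1}\sum_{k=1}^n(1+v/N)^{k-1}$. It suffices to show that the average of $\rho_N(|Y_i|^2)/\kappa_{ij}$, with weights proportional to $a_i\Delta_{ij}^2$, is at least $\beta-CN^{-1/2}$. If $\alpha\le1/4$, this follows from $\rho_N\ge n/N$ and $\kappa_{ij}\le9/16<1/\beta$. So assume $\alpha>1/4$.

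Let $L=n^{-1}\sum_{l\ne j}z_l$. Since $e^{-\sigma/n}\le L\le1$, we have, uniformly in $\sigma$,
\begin{equation}\label{eq_L}
z_j/L=z_j+O(1/N),\qquad\ell^n=(n/N)^nL^ne^{z_j}\,(1+O(1/N)).
\end{equation}
For $l\ne j$, define
\[
h_l=(1-z_j/z_l)_+\,e^{z_j},\qquad\tilde\Delta_l=\int z_lh_lL^nd\sigma,\qquad
P_l=\frac{a_l\tilde\Delta_l^2}{\sum_{m\ne j}a_m\tilde\Delta_m^2}.
\]
By \eqref{eq_L}, the weights in our average are $P_i(1+O(1/N))$. Put $b=\sum_iP_ia_i$ and $\bar Y=\sum_iP_iY_i$. The polynomial $\rho_N$ has nonnegative coefficients, so $Y\mapsto\rho_N(|Y|^2)^{1/2}$ is convex. By Cauchy--Schwarz and Jensen,
\begin{equation}\label{eq_jensen}
\sum_iP_i\frac{\rho_N(|Y_i|^2)}{\kappa_{ij}}
\ge\frac{\big(\sum_iP_i\,\rho_N(|Y_i|^2)^{1/2}\big)^2}{\sum_iP_i\kappa_{ij}}
\ge\frac{\rho_N(|\bar Y|^2)}{\kappa(b,\alpha)} .
\end{equation}
Let $\nu$ be the probability law with density proportional to $\sum_{l\ne j}a_l\tilde\Delta_lz_lh_lL^n$. Again by \eqref{eq_L}, for every $l$,
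\begin{equation}\label{eq_Y}
1-\bar Y_l=(1+O(1/N))\,\E_\nu[z_l/\ell].
\end{equation}

\emph{Step 2: a reference law.} Let $\mu$ be the law on $(0,\infty)$ with survival function $L^N$. Its density is $(N/n)L^n\sum_{l\ne j}a_lz_l$. For $l\ne j$, put
\[
\lambda_l=\frac Nn\,a_l\int z_lL^nd\sigma,\qquad\Lambda=\sum_{l\ne j}\lambda_l^2 .
\]
The $\lambda_l$ sum to one. In fact, $\lambda_l$ is the mean of $a_lW_l/\sum_{m\ne j}a_mW_m$, where the $W_m$ count $N$ uniform draws from the indexes other than $j$. Exchanging two counts shows that $\lambda_l$ is nondecreasing in $a_l$. Integration by parts gives
\begin{equation}\label{eq_parts}
\E_\mu[z_l/L]=N/n-\lambda_l,\qquad l\ne j .
\end{equation}
The function
\[
\frac{h_l}{1-z_j^3}=\frac{(1-e^{-\sigma(\alpha-a_l)})_+}{1-e^{-\sigma\alpha}}\cdot\frac{e^{z_j}}{1+z_j+z_j^2}
\]
is nondecreasing in $\sigma$, because both factors are. It is nonincreasing in $a_l$, and so is $\tilde\Delta_l$. Up to a constant, $d\nu/d\mu$ is the average of $\tilde\Delta_lh_l$ with weights proportional to $a_lz_l$. As $\sigma$ grows, these weights move to smaller $a_l$ in the likelihood ratio order. Therefore
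\begin{equation}\label{eq_mono}
\frac1{1-z_j^3}\,\frac{d\nu}{d\mu}\quad\text{and}\quad\frac{d\nu}{d\mu}\quad\text{are nondecreasing in }\sigma .
\end{equation}

\emph{Step 3: an upper bound on $b$.} We have $P_l\propto(\lambda_l^2/a_l)(a_l\tilde\Delta_l/\lambda_l)^2$. Up to a constant, $a_l\tilde\Delta_l/\lambda_l$ is the mean of $h_l$ under the density proportional to $z_lL^n$. This mean is nonincreasing in $a_l$, since $h_l$ is nondecreasing in $\sigma$, and raising $a_l$ lowers both $h_l$ and, stochastically, $\sigma$. By Chebyshev and Cauchy--Schwarz,
\begin{equation}\label{eq_b}
b\le\frac{\sum_{l\ne j}\lambda_l^2}{\sum_{l\ne j}\lambda_l^2/a_l}\le(1-\alpha)\Lambda .
\end{equation}
Also $b\le\alpha$, because $P_l=0$ when $a_l\ge\alpha$.

\emph{Step 4: a lower bound on $|\bar Y|$.} First let $l\ne j$ with $\lambda_l\ge N^{-1/2}$. At most $\sqrt N+1$ indexes $m$ have $a_m>a_l$. Let $T_l$ be $z_l$ divided by the mean of the $z_m$ with $a_m\le a_l$. Then $T_l$ is nonincreasing in $\sigma$, and $T_l\le z_l/\ell\le(1+CN^{-1/2})T_l$. By \eqref{eq_mono}, $\E_\nu T_l\le\E_\mu T_l\le(N/n)\E_\mu[z_l/L]$. Equations \eqref{eq_Y} and \eqref{eq_parts} now give $\bar Y_l\ge\lambda_l-CN^{-1/2}$. The remaining $\lambda_l$ contribute at most $N^{-1/2}$ to $\Lambda$, so
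\begin{equation}\label{eq_rest}
\sum_{l\ne j}\bar Y_l^2\ge\Lambda-CN^{-1/2}.
\end{equation}

For $l=j$, \eqref{eq_mono} gives $\E_\nu z_j\le\E_\mu[z_j-z_j^4]/\E_\mu[1-z_j^3]$. Put $m_k=\int z_j^kL^Nd\sigma$. By parts, the denominator is $3\alpha m_3$ and the numerator is $\alpha(4m_4-m_1)$. By Chebyshev's inequality, the hazard rate of $\mu$ is at most $\gamma=(1-\alpha)N/n$, so the numerator is also at most $\gamma(m_1-m_4)$. Eliminating $m_1$ bounds it by $3\alpha\gamma m_4/(\alpha+\gamma)$. Since $e^{\gamma\sigma}L^N$ is nondecreasing, $m_4/m_3\le(3\alpha+\gamma)/(4\alpha+\gamma)$. Thus
\[
\E_\nu z_j\le\frac{\gamma(3\alpha+\gamma)}{(\alpha+\gamma)(4\alpha+\gamma)}=1-y+O(1/N),\qquad
y:=\frac{2\alpha(1+\alpha)}{1+3\alpha}.
\]
By \eqref{eq_L} and \eqref{eq_Y}, $\bar Y_j\ge y-C/N$. With \eqref{eq_rest}, we get $|\bar Y|^2\ge y^2+\Lambda-CN^{-1/2}$.

\emph{Step 5: a scalar inequality.} The function $\rho_N$ is increasing, and for $0\le v\le2$,
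\[
\rho_N(v)=\frac{e^v-1}v+O(1/N)\ge\beta+v-1-\frac CN,
\]
by the tangent at $v=1$ to the convex function $(e^v-1)/v$. In view of \eqref{eq_jensen}, \eqref{eq_b} and $\kappa(b,\alpha)\ge1/4$, it remains to check that
\begin{equation}\label{eq_scalar}
\beta-1+y^2+\frac b{1-\alpha}\ge\beta\kappa(b,\alpha),\qquad0\le b\le\alpha<1 .
\end{equation}

Let $\alpha\le1/2$. We replace $\beta\kappa$ by its upper bound $2(\alpha+b)$, after which the worst case is $b=\alpha$. Since $y\ge6\alpha/5$ and $\alpha/(1-\alpha)\ge(25\alpha-4)/9$, the margin is at least $\frac{36}{25}\alpha^2-\frac{11}9\alpha+\beta-\frac{13}9$. This quadratic has negative discriminant.

Let $\alpha\ge1/2$. We use $\alpha b/(\alpha+b)\le(1-\alpha)^2\alpha+\alpha^2b$. The coefficient of $b$ in the resulting margin is nonnegative, because $(1-\alpha)(1+\alpha^2/2)\le9/16<1/\beta$. Moreover $1-y^2\le\frac32(1-\alpha)$, which is equivalent to $8\alpha^3\le1+4\alpha+3\alpha^2$. The margin is therefore at least $(1-\alpha)(\beta-\frac32-\frac\beta8)$, and this is positive as $\beta>12/7$. This proves \eqref{eq_scalar}. \qed

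\medskip
The second bound of Proposition \ref{prop_two} is useful only when $a_j$ is not too small. We treat the other pairs separately.

\begin{proposition}\label{prop_light}
Let $\theta=N^{-1/4}$ and $0<\delta<1$. Then
\[
\sum_{a_i<a_j\le\theta}a_ia_j\Delta_{ij}^2\le\delta\chi+C_\delta\theta\,(\Gamma+\Gamma^0).
\]
\end{proposition}

\pf Let $a_*$ be the smallest entry of $a$ with $\sum_{a_l\le a_*}a_l>\delta$. Then $a_*>\delta/N$. The pairs with $a_j<a_*$ contribute at most $(\sum_{a_l<a_*}a_l)\chi\le\delta\chi$.

For $a_l\le a_*$, concavity gives $1-z_l\ge\frac12a_l\min(\sigma,1/a_*)$. Hence $\ell^{n-1}\le\exp(-\frac\delta4\min(\sigma,1/a_*))$. With $S=\sum_{m\ne1}a_{J_m}$, it follows that
\begin{equation}\label{eq_inverse}
\E\Big(S+\frac{a_*}2\Big)^{-2}=\int\sigma e^{-\sigma a_*/2}\ell^{n-1}d\sigma
\le\int\sigma\Big(e^{-\delta\sigma/4}+e^{-\sqrt{\delta\sigma/2}}\Big)d\sigma\le C_\delta .
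\end{equation}
Consider a pair with $a_i<a_j$ and $a_*\le a_j\le\theta$. If $a_i\ge a_j/2$, then \eqref{eq_inverse} gives $\Delta_{ij}\le C_\delta(a_j-a_i)$. If $a_i<a_j/2$, then $a_j-a_i>\delta/(2N)$, while \eqref{eq_eta} and \eqref{eq_inverse} give $\eta^1_{ji}\ge-C_\delta/N$. In this case
\[
\Delta_{ij}\le(\eta^1_{ij})_++C_\delta(a_j-a_i),\qquad
\Gamma_{ij}\ge\frac{a_ia_j}{8\kappa_{ij}}(\eta^1_{ij})_+^2,
\]
the latter by Proposition \ref{prop_two} and Jensen's inequality. In both cases $a_ia_j\Delta_{ij}^2\le C_\delta\kappa_{ij}(\Gamma_{ij}+\Gamma^0_{ij})$, with $\kappa_{ij}\le9\theta/4$. All the $\Gamma_{ij}$ and $\Gamma^0_{ij}$ are nonnegative, so summing proves the claim. \qed

\medskip
\noindent\emph{\textbf{Proof of Theorem \ref{thm_2}.}} Section \ref{sec_example} and Propositions \ref{prop_upper} and \ref{prop_crude} give everything except the lower limit. By Propositions \ref{prop_two} and \ref{prop_star},
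\[
\beta\sum_{a_i<a_j,\ a_j>\theta}a_ia_j\Delta_{ij}^2\le(1+CN^{-1/4})\,\Gamma .
\]
Adding Proposition \ref{prop_light}, we obtain for every vector $a$ that
\[
(1-\delta)\beta\chi\le(1+C_\delta N^{-1/4})\,\Gamma+C_\delta N^{-1/4}\,\Gamma^0 .
\]
Multiply by $Qf^2$, integrate, and use \eqref{eq_start} and \eqref{eq_budget}. For every admissible problem,
\[
(1-\delta)\Big(1-\frac1e\Big)V_D\le(1+C_\delta N^{-1/4})\,V_R .
\]
Letting $N\to\infty$ and then $\delta\to0$ gives $\liminf_Nc_N\ge1-1/e$. \qed

\end{document}
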